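# Minimax Limits of Geometric Shrinkage Estimation of Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Wang (2007) estimate a power $t$ of each of $G$ variances by shrinking independent sample variances, each on $\nu$ degrees of freedom, toward their geometric mean. They prove optimality within a one-parameter family. We determine how much can be gained in the worst case by allowing all estimators.

Fix $\nu$ and $t\ne0$, with $t>-\nu/2$ under Stein loss and $t>-\nu/4$ under the squared loss. Consider the configurations on which oracle geometric shrinkage, with a freely chosen multiplier, has risk at most $r$, where $r$ is below the unrestricted minimax risk. We prove that the minimax risk over these configurations tends to exactly $r$ as $G\to\infty$, and that one estimator attains this limit for all $r$. This is an analogue for variances of Pinsker's theorem, with tilted generalized stable laws as least favorable priors. Under Stein loss we also obtain the minimax risk over explicit heterogeneity balls to within $O(1/G)$, provided that the shrinkage parameter $\alpha$ satisfies $4\alpha t<\nu$.

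It follows that, for $t=1$ and Stein loss, no estimator can asymptotically lower the Tong–Wang oracle risk by more than $\nu^{-3}$ percent in the worst case over any of its sublevel sets. Under the squared loss, in contrast, one outlying variance can asymptotically remove the whole benefit of their estimator.

*Key words and phrases:* infinite divisibility, least favorable prior, minimax lower bound, Pinsker's theorem, stable law, Stein loss.

## 1. INTRODUCTION

A gene expression experiment yields thousands of sample variances, each with few degrees of freedom, and it is standard practice to pool information among them. Cui, Hwang, Qiu, Blades and Churchill (2005) applied James–Stein shrinkage to the logarithms of the sample variances. Tong and Wang (2007) extended the resulting geometric form to an arbitrary power of the variance, found the best shrinkage parameter under two loss functions, and estimated it. Their theory does not say whether an estimator of another form could give a much better guarantee.

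Many other forms are available. Berger (1980) and Dey, Ghosh and Srinivasan (1987) improved on the usual estimators of several gamma scale parameters. Smyth (2004) and Tong, Jang and Wang (2012) used arithmetic rather than geometric averages. Xie, Kou and Brown (2016) proved asymptotic optimality within larger shrinkage classes for families with quadratic variance function. Lu and Stephens (2016), Kwon and Zhao (2023) and Ignatiadis and Sen (2025) developed empirical Bayes methods with flexible variance distributions. For normal and Poisson means, Polyanskiy and Wu (2021) and Kang, Polyanskiy and Teh (2026) gave lower bounds on the rate at which the Bayes risk can be approached. To our knowledge, this literature does not give the minimax risk itself for variances of bounded heterogeneity when $\nu$ is fixed.

For normal means the answer is classical. Linear shrinkage is asymptotically minimax among all estimators over Euclidean balls, and normal priors are least favorable (Pinsker 1980, Beran 1996). That theorem does not apply here. The logarithm of a chi-squared variable is far from normal for small $\nu$, and neither loss is quadratic on the logarithmic scale.

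In this paper we show that an exact counterpart nevertheless holds, for both losses and all powers considered by Tong and Wang. The minimax risks are explicit, and the balls are defined by the heterogeneity functional that appears in their risk formulas.

Our starting point is the set of priors for which geometric shrinkage is Bayes. The analogous question for linear posterior means was studied by Diaconis and Ylvisaker (1979) and Akyol, Viswanatha and Rose (2012). The distributions that arise here are known. For $t=1$ the relevant identity is familiar from positive stable frailty models (Hougaard 1986). For general $t$ they are power tilts of the generalized stable laws, whose defining equation was studied by Pakes (2014) and Jedidi, Simon and Wang (2018). We give a self-contained treatment of these laws. Our contribution is their least favorable property and the resulting bounds.

Section 2 introduces the estimators. Section 3 gives the priors and the minimax theorems. Section 4 compares existing estimators with the bounds, and Section 5 is a discussion. Proofs are in the appendices.

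## 2. GEOMETRIC SHRINKAGE AND ITS ORACLE RISK

Let $Z_g\sim\sigma_g^2\chi^2_\nu/\nu$, $g=1,\dots,G$, be independent, where $G\ge2$ and $\nu$ is a positive integer. Put $k=\nu/2$. The index $j=1$ refers to Stein loss and $j=2$ to the squared loss. Throughout, $\nu$ and $t$ are fixed and
$$t\ne0,\qquad k+jt>0 .$$

With $\Psi$ the digamma function, let
$$\theta_g=t\ln\sigma_g^2,\qquad Y_g=t\{\ln Z_g-\Psi(k)+\ln k\}=\theta_g+\epsilon_g .$$
The $\epsilon_g$ are iid with mean zero and a positive density $f$. By Malmstén's formula, for $k+t\operatorname{Re}s>0$,
$$K(s)=\ln Ee^{s\epsilon}=\ln\frac{\Gamma(k+st)}{\Gamma(k)}-st\Psi(k)=\int(e^{sx}-1-sx)\,\Pi(dx),\tag{1}$$
where $\Pi$ is the image of the measure $e^{-ku}\{u(1-e^{-u})\}^{-1}du$ on $(0,\infty)$ under $x=-tu$.

We write an estimator of $\sigma_g^{2t}$ as $e^{d_g}$, where $d_g$ may depend on all the data. Its average risk is
$$R_j(\boldsymbol\theta,\mathbf d)=\frac1G\sum_{g=1}^GE\,\ell_j(d_g-\theta_g),\qquad \ell_1(u)=e^u-u-1,\quad \ell_2(u)=(e^u-1)^2 .$$
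For $\Theta\subset\mathbb R^G$, let $\mathcal M_j(\Theta)=\inf_{\mathbf d}\sup_{\boldsymbol\theta\in\Theta}R_j(\boldsymbol\theta,\mathbf d)$, with the infimum over all estimators.

A *geometric rule* with parameter $\alpha\in[0,1]$ estimates $\sigma_g^{2t}$ by a constant multiple of $Z_g^{(1-\alpha)t}$. Equivalently,
$$d_g=(1-\alpha)Y_g+c .\tag{2}$$
The Tong–Wang estimator obtains the multiplier from the bias corrected geometric mean. In our notation it is
$$d_g^{TW}(\alpha)=(1-\alpha)\{Y_g-K(1)\}+\alpha\{\bar Y-GK(1/G)\}.\tag{3}$$
Its risk depends on the variances through the functional
$$b(\boldsymbol\theta,\alpha)=\frac1G\sum_{g=1}^Ge^{\alpha(\bar\theta-\theta_g)}=\frac1G\sum_{g=1}^G\left(\frac{\sigma^2_{pool}}{\sigma_g^2}\right)^{\alpha t},$$
where $\sigma^2_{pool}$ is the geometric mean of the $\sigma_g^2$.

Minimizing the risk of (2) over $c$ gives
$$\rho_1(\boldsymbol\theta,\alpha)=K(1-\alpha)+\ln b(\boldsymbol\theta,\alpha),\qquad
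\rho_2(\boldsymbol\theta,\alpha)=1-e^{2K(1-\alpha)-K(2-2\alpha)}\frac{b(\boldsymbol\theta,\alpha)^2}{b(\boldsymbol\theta,2\alpha)} .$$
The oracle risks of the families (2) and (3) are
$$\rho_j(\boldsymbol\theta)=\min_{0\le\alpha\le1}\rho_j(\boldsymbol\theta,\alpha),\qquad
\tau_j(\boldsymbol\theta)=\min_{0\le\alpha\le1}R_j(\boldsymbol\theta,\mathbf d^{TW}(\alpha)).$$
Both are unchanged when all variances are multiplied by the same constant.

## 3. MINIMAX BOUNDS

Let $\beta(y)=y/(e^y-1)$, with $\beta(0)=1$. For $0\le\alpha\le1$ define
$$r_1(\alpha)=\int\{(e^x-1)\beta(\alpha x)-x\}\,\Pi(dx),\qquad
r_2(\alpha)=1-\frac{\Gamma(k+t)\,\Gamma(k+(1-\alpha)t)}{\Gamma(k)\,\Gamma(k+(2-\alpha)t)} .\tag{4}$$
Both functions are continuous and strictly decreasing, because $\beta$ is decreasing and $\Psi$ is increasing. We have $r_j(1)=0$. The value $r_j(0)$ is the risk of the best multiple of $Z_g^t$, the usual minimax estimator. Table 1 lists the two main cases.

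| Target | $r_1(\alpha)$ | $r_2(\alpha)$ |
|---|---|---|
| $\sigma_g^2$ | $\Psi(k/\alpha)-\Psi(k)+\ln\alpha$ | $(1-\alpha)/(k+1-\alpha)$ |
| $\sigma_g^{-2}$ | $\Psi(k)-\Psi(1+(k-1)/\alpha)-\ln\alpha$ | $(1-\alpha)/(k-1)$ |

Table 1: The functions (4) for $t=\pm1$ and $0<\alpha\le1$.

### 3.1 Least Favorable Priors

For $0<\alpha<1$, let $\pi_{j,\alpha}$ be the infinitely divisible law with cumulant generating function
$$M(s)=\int(e^{sx}-1-sx)\,\Lambda(dx),\qquad
\Lambda(dx)=e^{(j-1)x}\,\frac{e^{(1-\alpha)x}-1}{1-e^{-\alpha x}}\,\Pi(dx).\tag{5}$$
The following result is proved in Appendix 1.

**Theorem 1.** *Let $0<\alpha<1$, and consider one observation $Y=\theta+\epsilon$ under the loss $\ell_j$.*

*(i) The Bayes rule for the prior $\pi_{j,\alpha}$ is a geometric rule with parameter $\alpha$. Its Bayes risk is $r_j(\alpha)$.*

*(ii) If a geometric rule with parameter $\alpha$ is Bayes for a proper prior $\pi$ and has finite Bayes risk, then $\pi$ is a translate of $\pi_{j,\alpha}$.*

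These priors have a simple form when $t=\pm1$. Let $p_\alpha$ be the positive stable density with Laplace transform $\exp(-z^\alpha)$. Up to scale, the precision $\lambda=\sigma^{-2}$ has density proportional to
$$\lambda^{1-j-k}p_\alpha(\lambda)\quad(t=1),\qquad\qquad \lambda^{j-k}p_\alpha(\lambda)\quad(t=-1).\tag{6}$$

For Stein loss and $\alpha=1/2$, this says that $\sigma^2$ has a gamma distribution with shape $\gamma=(\nu+t)/2$. The simulations in the 2005 manuscript of Tong and Wang draw variances from gamma distributions, and four of their settings are exactly of this form. They are $(\gamma,\nu)=(1,1),(4,7)$ for $t=1$, and $(1,3),(4,9)$ for $t=-1$.

### 3.2 The Asymptotic Minimax Risk

Define the sublevel sets and the heterogeneity balls
$$\Theta_j(r)=\{\boldsymbol\theta:\rho_j(\boldsymbol\theta)\le r\},\qquad
\mathcal B_j(\alpha)=\{\boldsymbol\theta:\rho_j(\boldsymbol\theta,\alpha)\le r_j(\alpha)\}.$$
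Then $\mathcal B_j(\alpha)\subset\Theta_j(r_j(\alpha))$. The ball $\mathcal B_1(\alpha)$ bounds the ratio of the arithmetic to the geometric mean of the numbers $\sigma_g^{-2\alpha t}$. The ball $\mathcal B_2(\alpha)$ bounds their coefficient of variation. Our main result is proved in Appendix 2.

**Theorem 2.** *Let $j\in\{1,2\}$.*

*(i) For $0<r<r_j(0)$, let $\alpha$ solve $r_j(\alpha)=r$. Then*
$$\lim_{G\to\infty}\mathcal M_j(\mathcal B_j(\alpha))=\lim_{G\to\infty}\mathcal M_j(\Theta_j(r))=r .$$

*(ii) There is a sequence of estimators $\hat{\mathbf d}$, not depending on $r$, such that*
$$\limsup_{G\to\infty}\ \sup_{\boldsymbol\theta\in\mathbb R^G}\{R_j(\boldsymbol\theta,\hat{\mathbf d})-\rho_j(\boldsymbol\theta)\}\le0 .$$

Thus the oracle inequality in (ii) is sharp at every level. If any estimator satisfies $R_j\le\psi(\rho_j)+o(1)$ uniformly for a nondecreasing function $\psi$, then $\psi(r)\ge r$ on $(0,r_j(0))$. This applies in particular to nonparametric empirical Bayes estimators.

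### 3.3 A Finite Number of Genes

Under Stein loss the bound is attained by rescaling the Tong–Wang estimator. Put
$$r_{1,G}(\alpha)=r_1(\alpha)+K(1-\alpha+\alpha/G)-K(1-\alpha)+(G-1)K(\alpha/G).$$
Since $K(s)=O(s^2)$ at zero, $r_{1,G}(\alpha)=r_1(\alpha)+O(1/G)$.

**Theorem 3.** *Let $0<\alpha<1$.*

*(i) The maximum Stein risk of $d_g=(1-\alpha)Y_g+\alpha\bar Y+c$ over $\mathcal B_1(\alpha)$ is*
$$r_{1,G}(\alpha)+\ell_1(c+r_{1,G}(\alpha)).$$
*In particular, it equals $r_{1,G}(\alpha)$ for $c=-r_{1,G}(\alpha)$.*

*(ii) If $4\alpha t<\nu$, there is a constant $C=C(\nu,t,\alpha)$ such that, for all $G\ge2$,*
$$r_1(\alpha)-C/G\ \le\ \mathcal M_1(\mathcal B_1(\alpha))\ \le\ r_1(\alpha)+C/G .$$

The proof is in Appendix 3. The condition in (ii) always holds for $t<0$, which includes the reciprocal variances used in $F$-like statistics. Under this condition, the most that any estimator can save in maximum risk over the rescaled estimator, summed over all $G$ genes, is bounded in $G$.

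## 4. COMPARISONS WITH EXISTING ESTIMATORS

### 4.1 The Tong–Wang Estimator under Stein Loss

The bias correction in (3) does not give the minimax constant. The cost can be computed exactly, and it is very small for $t=\pm1$. Let
$$\Delta(\alpha)=r_1(\alpha)-(1-\alpha)r_1(0).$$
Appendix 4 establishes the following.

**Theorem 4.** *(i) For $0<\alpha<1$, the maximum Stein risk of $\mathbf d^{TW}(\alpha)$ over $\mathcal B_1(\alpha)$ tends to $r_1(\alpha)+\ell_1(\Delta(\alpha))$ as $G\to\infty$. Moreover,*
$$0<|\Delta(\alpha)|\le\frac{\alpha(1-\alpha)}{12}\,t^2\,|\Psi'(k+t)-\Psi'(k)| .$$

*(ii) Let $\eta=1/(100\nu^3)$ if $t=1$, and $\eta=(\nu-1)/\{120(\nu-2)^4\}$ if $t=-1$ and $\nu\ge3$. For every $0<s\le r_1(0)$,*
$$\liminf_{G\to\infty}\mathcal M_1(\{\boldsymbol\theta:\tau_1(\boldsymbol\theta)\le s\})\ \ge\ \frac{s}{1+\eta}.$$

For example, take $t=1$, $\nu=1$ and $\alpha=1/2$. The sample variance has risk $1.270$. On $\mathcal B_1(1/2)$ the Tong–Wang estimator has limiting maximum risk $0.695$, and no estimator has limiting maximum risk below $\ln2=0.693$.

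### 4.2 Two Cases with Large Room for Improvement

Near minimaxity can fail if either the loss or the form of averaging is changed. The examples are in Appendix 5.

**Theorem 5.** *(i) Let $v=e^{K(2)-2K(1)}-1$ be the risk of the unbiased gene-specific estimator under the squared loss. For every $r>0$,*
$$\lim_{G\to\infty}\ \sup_{\boldsymbol\theta\in\Theta_2(r)}\tau_2(\boldsymbol\theta)=v .$$

*(ii) For every $0<\alpha<1$ there are configurations in $\mathcal B_1(\alpha)$ along which the smallest Stein risk of the arithmetic rules $aZ_g^t+a'$, over constants $a,a'\ge0$, tends to $r_1(0)$ as $G\to\infty$.*

In both cases oracle tuning gives no asymptotic worst-case gain over the gene-specific estimator, although the minimax risk can be arbitrarily small. Part (ii) is specific to our balls and is not a claim that geometric averaging is always better than arithmetic averaging.

## 5. DISCUSSION

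Geometric shrinkage of variances was introduced by analogy with shrinkage of normal means. Theorem 2 shows that the analogy extends to exact asymptotic minimaxity, without a normal approximation. The bounds also support the preference of Tong and Wang for Stein loss. Under that loss their estimator is almost minimax for $t=\pm1$, while under the squared loss its worst-case risk can be improved by an arbitrarily large factor.

Our lower bounds concern maximum risks. They leave room for gains at particular variance distributions, and Theorem 1(ii) shows that geometric rules are Bayes only for special priors. We have not determined the order of the remainder in Theorem 3 when $4\alpha t\ge\nu$, or its counterpart under the squared loss. All results assume independent chi-squared sample variances with common degrees of freedom.

## APPENDIX 1: THE PROOF OF THEOREM 1

The density of $\Lambda$ with respect to $\Pi$ is positive and tends to $(1-\alpha)/\alpha$ at zero. It is asymptotic to $e^{(j-1+\alpha)x}$ as $x\to-\infty$ and to $e^{(j-\alpha)x}$ as $x\to\infty$. Hence $\Lambda$ is a Lévy measure, and $M$ is analytic for $\operatorname{Re}s\in I$, where
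$$I=\begin{cases}\{u:k+t(u+j-1+\alpha)>0\},&t>0,\\ \{u:k+t(u+j-\alpha)>0\},&t<0.\end{cases}\tag{7}$$
This open half-line contains $[-j\alpha,0]$, and $\pi_{j,\alpha}$ has mean zero.

For the rule (2), put $U=d-\theta=(1-\alpha)\epsilon-\alpha\theta+c$. Suppose that its Bayes risk is finite. Since $\ell_j'(u)=j(e^{ju}-e^{(j-1)u})$, the function $a\mapsto E\{\ell_j(U+a)\mid Y\}$ has a unique minimizer, given by
$$e^a=E(e^{(j-1)U}\mid Y)/E(e^{jU}\mid Y).$$
By uniqueness of Fourier transforms, the rule is therefore Bayes if and only if
$$Ee^{jU+sY}=Ee^{(j-1)U+sY}\quad\text{for all imaginary }s.\tag{8}$$

[*Proof of (i)*] Under $\pi_{j,\alpha}$, for $m\in\{j-1,j\}$ we have $Ee^{mU+sY}=\exp\{mc+N_m(s)\}$, where
$$N_m(s)=K(s+m(1-\alpha))+M(s-m\alpha).$$
Both functions are analytic near the strip $0\le\operatorname{Re}s\le(j-1)\alpha$. By (1) and (5),
$$N_j'(s)-N_{j-1}'(s)=\int xe^{sx}e^{(j-1)(1-\alpha)x}(e^{(1-\alpha)x}-1)\,\Pi(dx)-\int xe^{sx}e^{-(j-1)\alpha x}(1-e^{-\alpha x})\,\Lambda(dx)=0 .$$
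Thus $N_{j-1}-N_j$ is constant. Taking $c$ to be this constant gives (8).

For $j=1$ we have $Ee^U=1$, so the Bayes risk is
$$-c=K(1-\alpha)+M(-\alpha).\tag{9}$$
Write $w=d\Lambda/d\Pi$. The integrand of (9) with respect to $\Pi$ is
$$e^{(1-\alpha)x}-1-(1-\alpha)x+(e^{-\alpha x}-1+\alpha x)w=\alpha x(w+1)-x .$$
Since $w+1=(e^x-1)/(e^{\alpha x}-1)$, the risk is $r_1(\alpha)$.

For $j=2$ we have $Ee^{2U}=Ee^U$, so the Bayes risk is $1-Ee^U$. Evaluating $N_1-N_2$ at $s=\alpha$ gives $c=K(1)-K(2-\alpha)-M(-\alpha)$. Hence
$$\ln Ee^U=K(1)+K(1-\alpha)-K(2-\alpha),$$
and the risk is $r_2(\alpha)$.

[*Proof of (ii)*] Translating $\pi$ by $x$ adds $\alpha x$ to the intercept of its Bayes rule. We may therefore assume that the intercept is the constant $c$ of part (i).

Finite Bayes risk implies that $\phi(s)=\int e^{s\theta}\pi(d\theta)$ converges for $-j\alpha\le\operatorname{Re}s\le0$. Let $P=\phi e^{-M}$. Comparing (8) for the two priors gives
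$$P(s-j\alpha)=P(s-(j-1)\alpha)\quad\text{for imaginary }s.$$
The function $P$ is analytic between these two vertical lines and continuous up to them. By Morera's theorem it extends to an entire function of period $\alpha$, positive on the real axis.

Thus $Pe^M$ continues $\phi$ analytically to $\operatorname{Re}s\in I$. A finite real endpoint of the strip of convergence of the Laplace transform of a positive measure is a singularity (Widder 1941, Chapter II, Theorem 5b, applied to each half-line). Hence $\phi$ converges and equals $Pe^M$ whenever $\operatorname{Re}s\in I$.

For $u\in I$ and real $y$, the inequality $|\phi(u+iy)|\le\phi(u)$ now gives
$$|P(u+iy)|\le P(u)\exp\left\{\int(1-\cos yx)e^{ux}\,\Lambda(dx)\right\}.$$
Replace $u$ by $u+n\alpha\operatorname{sign}(t)$ and let $n\to\infty$. The values of $P$ do not change. The integral tends to zero by dominated convergence, because $tx<0$ for $\Lambda$-almost every $x$.

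Therefore $|P(u+iy)|\le P(u)$, and $P$ is bounded. By Liouville's theorem $P\equiv P(0)=1$, so $\pi=\pi_{j,\alpha}$. ∎

[*Verification of (6) and Table 1*] The Bayes estimator of $\sigma^{2t}$ is $E(\lambda^{(j-1)t}\mid Z)/E(\lambda^{jt}\mid Z)$, and the likelihood is proportional to $\lambda^ke^{-k\lambda Z}$. Under (6), differentiating $\exp(-z^\alpha)$ shows that this estimator is $\{(kZ)^{1-\alpha}/\alpha\}^t$. The priors are proper and the Bayes risks are finite, because $p_\alpha$ has finite moments of every real order below $\alpha$. Part (ii) therefore applies.

Gauss's integral for $\Psi$ and Frullani's integral give
$$\int_0^\infty\left\{\frac{e^{-ku}}{1-e^{-u}}-\frac{\alpha e^{-z\alpha u}}{1-e^{-\alpha u}}\right\}du=\Psi(z)-\Psi(k)+\ln\alpha .$$
For $t=1$, $r_1(\alpha)$ is this integral with $z=k/\alpha$. For $t=-1$, it is the negative of the integral with $z=1+(k-1)/\alpha$. The entries for $r_2$ follow from $\Gamma(z+1)=z\Gamma(z)$.

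## APPENDIX 2: THE PROOF OF THEOREM 2

The upper bounds in (i) follow from (ii). It suffices to prove the lower bound for $\mathcal B_j(\alpha)$, and then (ii).

[*Proof of the lower bound*] We follow the Bayesian scheme of Pinsker (1980). Let $\pi=\pi_{j,\alpha}$, let $c$ be the intercept of its Bayes rule, and put
$$q(\theta)=E_\epsilon\,\ell_j((1-\alpha)\epsilon-\alpha\theta+c)-r .$$
Theorem 1 gives $\int q\,d\pi=0$. Applied to each gene, this rule has risk $r+G^{-1}\sum_gq(\theta_g)$. Consequently,
$$\Big\{\boldsymbol\theta:\sum_gq(\theta_g)\le0\Big\}\subset\mathcal B_j(\alpha).\tag{10}$$

The function $q$ is continuous and is positive for large $|\theta|$. Indeed, it tends to infinity in both directions, except that for $j=2$ its limit at $+\infty$ is $1-r>0$. A nondegenerate infinitely divisible law has unbounded support. Thus, if $\pi_n$ is $\pi$ conditioned on $[-n,n]$, then $\int q\,d\pi_n<0$ for all large $n$.

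The Bayes rule $d_n$ for $\pi_n$ is given by
$$e^{d_n(y)}=\frac{\int_{-n}^ne^{-(j-1)\theta}f(y-\theta)\,\pi(d\theta)}{\int_{-n}^ne^{-j\theta}f(y-\theta)\,\pi(d\theta)} .$$
By monotone convergence it tends almost everywhere to the Bayes rule for $\pi$. By Fatou's lemma its Bayes risk $r^{(n)}$ satisfies $\liminf_n r^{(n)}\ge r$.

Fix a large $n$ and draw the $\theta_g$ independently from $\pi_n$. Every estimator has Bayes risk at least $r^{(n)}$. Projecting each $d_g$ onto $[-n,n]$ does not increase the loss on $[-n,n]^G$, and it bounds that loss by a constant $C_n$. By (10),
$$\mathcal M_j(\mathcal B_j(\alpha))\ge r^{(n)}-C_n\Pr\Big\{\sum_gq(\theta_g)>0\Big\}.$$
The probability tends to zero as $G\to\infty$ by the law of large numbers. Now let $n\to\infty$.

**Lemma 1.** *Suppose that $E|v(\epsilon)|<\infty$. Let $\mathcal H$ be a countable set of continuous monotone functions bounded by a common constant. Then, as $G\to\infty$,*
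$$\sup_{\boldsymbol\theta}E\sup_{h\in\mathcal H}\Big|\frac1G\sum_g\{v(\epsilon_g)h(Y_g)-Ev(\epsilon_g)h(Y_g)\}\Big|\to0 .$$

[*Proof*] By truncation we may assume that $v$ is bounded. Symmetrize with independent random signs, condition on the data, and order the terms by $Y_g$. Summation by parts bounds the supremum over $h$ by a constant times $G^{-1}$ times the largest absolute partial sum of the signed $v(\epsilon_g)$. By Doob's inequality this has expectation $O(G^{-1/2})$, uniformly in $\boldsymbol\theta$. ∎

[*Proof of (ii)*] We use limited translation rules, as in Efron and Morris (1971). Fix $\delta>0$ and choose $A$ with $E[\ell_j(\epsilon)1\{|\epsilon|>A\}]\le\delta$. For rational $\alpha\in[0,1]$ and rational $c$, let $\varphi(y)$ be the projection of $c-\alpha y$ onto $[-A,A]$. Let $L(\varphi)$ and $R(\varphi)$ be the average loss and the risk of $d_g=Y_g+\varphi(Y_g)$.

We claim that
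$$\ell_j(\epsilon+\varphi(y))\le\ell_j(\epsilon+c-\alpha y)+\ell_j(\epsilon)1\{|\epsilon|>A\}.$$
Suppose that $c-\alpha y>A$. Then either $0\le\epsilon+A\le\epsilon+c-\alpha y$, or $\epsilon<\epsilon+A<0$. The claim follows because $\ell_j$ decreases on the negative half-line and increases on the positive one. The case $c-\alpha y<-A$ is symmetric, and the remaining case is trivial. Hence
$$\inf_\varphi R(\varphi)\le\rho_j(\boldsymbol\theta)+\delta .$$

The loss $\ell_j(\epsilon+\varphi(Y))$ is a fixed linear combination of products $v(\epsilon)h(Y)$, with $v(x)\in\{1,x,e^x,e^{jx}\}$ and $h\in\{1,\varphi,e^\varphi,e^{j\varphi}\}$. By Lemma 1, $E\sup_\varphi|L(\varphi)-R(\varphi)|\le\delta$ for all $\boldsymbol\theta$ once $G$ is large.

By (1), the Fourier transform of $f$ has no zeros. Wiener's Tauberian theorem then says that the translates of $f$ span a dense subspace of $L^1$ (Rudin 1991, Chapter 9). For each $v$ and any $\delta'>0$, choose a finite sum with $\|vf-\sum_ia_if(\cdot-x_i)\|_1\le\delta'$. Then, for every $\theta_g$,
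$$\Big|Ev(\epsilon_g)h(Y_g)-\sum_ia_iEh(Y_g+x_i)\Big|\le\delta'\|h\|_\infty .$$

Replace each product in $L(\varphi)$ by $\sum_ia_ih(Y_g+x_i)$, and call the resulting statistic $\hat R(\varphi)$. For small $\delta'$ and large $G$, Lemma 1 gives $E\sup_\varphi|\hat R(\varphi)-R(\varphi)|\le\delta$ for all $\boldsymbol\theta$.

Let $\hat\varphi$ be the first function in a fixed enumeration that minimizes $\hat R$ to within $\delta$. For all large $G$ and all $\boldsymbol\theta$,
$$EL(\hat\varphi)\le\inf_\varphi R(\varphi)+4\delta\le\rho_j(\boldsymbol\theta)+5\delta .$$
Letting $\delta$ decrease to zero sufficiently slowly with $G$ completes the proof. ∎

## APPENDIX 3: THE PROOF OF THEOREM 3

[*Proof of (i)*] We have $d_g-\theta_g=(1-\alpha)\epsilon_g+\alpha\bar\epsilon+\alpha(\bar\theta-\theta_g)+c$. The risk is therefore
$$\exp\{c+K(1-\alpha+\alpha/G)+(G-1)K(\alpha/G)\}\,b(\boldsymbol\theta,\alpha)-c-1 .$$
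The range of $b(\cdot,\alpha)$ is $[1,\infty)$. Its maximum on the ball is $\exp\{r_1(\alpha)-K(1-\alpha)\}$, which exceeds one by (9). Substitution proves (i), and hence the upper bound in (ii).

[*Proof of the lower bound in (ii)*] We concentrate the prior on a thin shell at the boundary of the set in (10). We then show that knowledge of the shell is worth only $O(1/G)$ per gene.

*Step 1: the prior.* Expectations below are taken with the $\theta_g$ iid from $\pi_{1,\alpha}$. This law has a density, because its Lévy measure is infinite and absolutely continuous (Sato 1999, Theorem 27.7). Write $r=r_1(\alpha)$ and
$$U_g=(1-\alpha)Y_g-r-\theta_g,\qquad Q_g=q(\theta_g)=e^{-\alpha\theta_g-M(-\alpha)}-1+\alpha\theta_g,\qquad S=\sum_gQ_g .$$
By Theorem 1, $E(e^{U_g}\mid Y_g)=1$. The variable $Q_g$ has a density and mean zero, and $U_g$ has moments of all orders. By (7), the condition $4\alpha t<\nu$ gives $-3\alpha\in I$. Hence
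$$(1+e^{U_g})Q_g^2\in L^p\quad\text{for some }p>1.\tag{11}$$

Fix a nonzero smooth function $\omega\ge0$ supported in $[-1,0]$. The local limit theorem for nonlattice sums with mean zero and finite variance (Shepp 1964) shows that $\sqrt G\,E\omega(S)$ has a positive limit.

For large $G$, use the prior with density $\omega(S)/E\omega(S)$ relative to $\pi_{1,\alpha}^G$. By (10) it is supported in $\mathcal B_1(\alpha)$. On its support the rule $(1-\alpha)Y_g-r$ has risk $r+S/G\ge r-1/G$. By symmetry among the genes, it is enough to prove that, for every function $a=a(Y_1,\dots,Y_G)$,
$$E[\omega(S)\{\ell_1(U_1+a)-\ell_1(U_1)\}]\ge-CG^{-3/2}.\tag{12}$$
The remaining finitely many $G$ are covered by enlarging the constant in the theorem.

*Step 2: smoothness of the posterior weight.* Given the data, the $\theta_g$ are independent. Put
$$H(x)=E\Big\{\omega\Big(x+\sum_{g\ge2}Q_g\Big)\,\Big|\,Y_2,\dots,Y_G\Big\},\qquad \chi_g(\xi)=E(e^{i\xi Q_g}\mid Y_g).$$
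Fourier inversion gives
$$\sup_x|H''(x)|\le D:=\frac1{2\pi}\int\xi^2|\hat\omega(\xi)|\prod_{g\ge2}|\chi_g(\xi)|\,d\xi .$$

Now $E|\chi_g(\xi)|^2$ is the characteristic function of the difference of two conditionally independent copies of $Q_g$ given $Y_g$. This difference has a density. Therefore
$$E|\chi_g(\xi)|\le\exp\{-c_0\min(\xi^2,1)\}$$
for some $c_0>0$. By independence, $ED=O(G^{-3/2})$. Note also that $D$ is independent of $(\theta_1,Y_1)$.

Taylor's formula gives $0\le H(x)+H'(x)y+Dy^2/2$ for all $y$, so $(H')^2\le2DH$ (Glaeser's inequality). It follows that
$$|\sqrt{H(x)}-\sqrt{H(0)}|\le\sqrt D\,|x| .\tag{13}$$

*Step 3: the gain for one gene.* Drop the index $1$, and let $E_*$ denote expectation given all the data. The left side of (12) is $EJ$, where
$$J=E_*[H(Q)\{\ell_1(U+a)-\ell_1(U)\}].$$
Define $T\ge0$ by $T^2=E_*\{(1+e^U)Q^2\}$. This is a function of $Y_1$ alone.

If $\sqrt{H(0)}\le2T\sqrt D$, then (13) and $\ell_1\ge0$ give
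$$J\ge-D\,E_*\{(2T+|Q|)^2\ell_1(U)\}.$$

Otherwise, put $A_0=E_*H(Q)$ and $A_1=E_*\{H(Q)e^U\}$. Since $E_*e^U=1$, Minkowski's inequality and (13) place both $\sqrt{A_0}$ and $\sqrt{A_1}$ within $T\sqrt D$ of $\sqrt{H(0)}$. Thus $|\sqrt{A_0}-\sqrt{A_1}|\le2T\sqrt D$ and $\sqrt{A_0/A_1}\le3$. Minimizing over $a$ and using $\ln x\le x-1$, we obtain
$$J=A_1(e^a-1)-A_0a\ \ge\ A_0-A_1-A_0\ln\frac{A_0}{A_1}\ \ge\ -\frac{(A_0-A_1)^2}{A_1}\ \ge\ -64T^2D .$$

Combining the two cases and using the independence of $D$,
$$EJ\ge-(ED)\,E\{64T^2+(8T^2+2Q^2)\ell_1(U)\}.$$
The last expectation does not depend on $G$. It is finite by (11) and Hölder's inequality, because $\ell_1(U)\le e^U+|U|$, $T^2\in L^p$ and $E\{T^2\ell_1(U)\}=-E(T^2U)$. This proves (12). ∎

## APPENDIX 4: THE PROOF OF THEOREM 4

[*Proof of (i)*] The estimator (3) has intercept $c=-(1-\alpha)K(1)-\alpha GK(1/G)$, which tends to $-(1-\alpha)r_1(0)$. Theorem 3(i) gives the limit of its maximum risk.

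With $z=|y|/2$,
$$\beta''(y)=\frac{z\cosh z-\sinh z}{2\sinh^3z}\in(0,1/6].$$
The bound holds because the numerator is
$$\int_0^zu\sinh u\,du\le\int_0^z\sinh^2u\cosh u\,du=\tfrac13\sinh^3z .$$

Now $r_1''(\alpha)=\int(e^x-1)x^2\beta''(\alpha x)\,\Pi(dx)$, and $\Pi$ is concentrated where $tx<0$. Hence $r_1$ is strictly concave for $t>0$ and strictly convex for $t<0$. Also
$$|r_1''(\alpha)|\le\tfrac16|K''(1)-K''(0)|=\tfrac16t^2|\Psi'(k+t)-\Psi'(k)| .$$
The function $\Delta$ is the error in the linear interpolation of $r_1$ on $[0,1]$. Thus it has the sign of $t$ on $(0,1)$, and $|\Delta(\alpha)|\le\frac12\alpha(1-\alpha)\sup|r_1''|$.

[*Proof of (ii)*] We first show that $\ell_1(\Delta(\alpha))\le\eta\,r_1(\alpha)$, using $\alpha^2(1-\alpha)\le4/27$.

For $t=1$, part (i) gives $0<\Delta\le\alpha(1-\alpha)/(3\nu^2)\le1/12$. By concavity,
$$r_1(\alpha)\ge(1-\alpha)\{\ln k-\Psi(k)\}\ge(1-\alpha)/\nu .$$
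Therefore
$$\frac{\ell_1(\Delta)}{r_1(\alpha)}\le\frac{e^{1/12}\Delta^2}{2r_1(\alpha)}\le\frac{e^{1/12}\alpha^2(1-\alpha)}{18\nu^3}<\frac1{100\nu^3}.$$

For $t=-1$, part (i) gives $0<-\Delta\le\alpha(1-\alpha)/\{3(\nu-2)^2\}$. Table 1 and $\Psi'(k)\le1/(k-\frac12)$ show that
$$r_1'(1)=(k-1)\Psi'(k)-1\le-1/(\nu-1).$$
By convexity, $r_1(\alpha)\ge(1-\alpha)/(\nu-1)$. Therefore
$$\frac{\ell_1(\Delta)}{r_1(\alpha)}\le\frac{\Delta^2}{2r_1(\alpha)}\le\frac{\alpha^2(1-\alpha)(\nu-1)}{18(\nu-2)^4}<\frac{\nu-1}{120(\nu-2)^4}.$$

Now take any $0<r<s/(1+\eta)$ and solve $r_1(\alpha)=r$. By part (i), $\mathcal B_1(\alpha)\subset\{\tau_1\le s\}$ for all large $G$. Apply Theorem 2 and let $r$ increase to $s/(1+\eta)$. ∎

## APPENDIX 5: THE PROOF OF THEOREM 5

[*Proof of (i)*] Taking $\alpha=0$ shows that $\tau_2\le v$ everywhere. Fix $G\ge1/r$ and let $\boldsymbol\theta=(x,0,\dots,0)$ with $x>0$. The rule $d_g\equiv0$ has risk at most $1/G$, so $\boldsymbol\theta\in\Theta_2(r)$.

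For $g\ge2$ we have $\exp\{d_g^{TW}(\alpha)\}=e^{\alpha x/G}V_\alpha$, where the law of $V_\alpha$ does not depend on $x$. Its mean is positive, its mean and variance are continuous in $\alpha$, and $\operatorname{var}(V_0)=v$. Each of these genes has risk
$$e^{2\alpha x/G}\operatorname{var}(V_\alpha)+(e^{\alpha x/G}EV_\alpha-1)^2 .$$
Since $\tau_2\le v$, the second term forces the minimizing $\alpha$ to zero as $x\to\infty$. The first term then gives $\liminf_{x\to\infty}\tau_2\ge(1-1/G)v$. Let $G\to\infty$.

[*Proof of (ii)*] Let $\boldsymbol\theta=(-\alpha^{-1/2}\ln G,0,\dots,0)$. Then $1\le b(\boldsymbol\theta,\alpha)\le1+G^{\sqrt\alpha-1}\to1$. Since $r_1(\alpha)>K(1-\alpha)$ by (9), we have $\boldsymbol\theta\in\mathcal B_1(\alpha)$ for large $G$.

For the first gene, the ratio of the estimate to its target is at least $a'G^{1/\sqrt\alpha}$. A bounded average risk requires this quantity to be $O(G)$, so $a'\to0$.

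Pass to a subsequence along which $a$ converges in $[0,\infty]$, and apply Fatou's lemma to the other genes. If the limit is $0$ or $\infty$, their risk diverges. Otherwise its lower limit is at least the risk of a fixed multiple of $Z_g^t$, which is at least $r_1(0)$. The unbiased multiple attains $r_1(0)$. ∎
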